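# Ranking a Crowd with Few or No Verified Labels: Optimal Rates in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

To rank $n$ workers from their answers to $d$ binary tasks, one can pay to have some of the true labels verified. We ask how many labels are needed, and for which workers. We work in the isotonic model, where each worker answers each task at most once, with probability $\lambda$. For every fraction $\gamma\in[0,1]$ of verified labels, we determine the minimax ranking risk up to logarithmic factors and attain it in polynomial time.

When tasks receive at least one answer on average, verified labels serve only to place the best worker. The rest of the crowd can be ranked without any label at the rate that is optimal when all labels are known. A fraction $\lambda^{2/3}n^{-4/3}$ of the labels is as good as all of them, and choosing adaptively which ones to verify does not help. When tasks receive fewer answers, the crowd replaces a fraction $n\lambda$ of verified labels, and no more. As special cases, we obtain the ranking rate left open by Pilliat (2025) and prove his conjecture on Gaussian noise and Poisson sampling. The procedure needs neither repeated answers nor a spectral step.

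**Keywords:** Crowdsourcing, Ranking, Gold Labels, Isotonic, Minimax

## 1. Introduction

Crowdsourcing platforms evaluate their workers in two ways. They compare answers with verified labels, which are expensive, or they compare workers with each other, which is free. The second approach is well studied in the model of Dawid and Skene (1979), where the ability of a worker is the same on all tasks (Karger et al., 2011; Parisi et al., 2014; Bonald and Combes, 2017).

Permutation-based models let the ability $M_{ik}$ of worker $i$ depend on the task $k$ (Shah et al., 2021; Mao et al., 2020; Liu and Moitra, 2020). The isotonic model of Flammarion et al. (2019) only asks that one unknown ordering of the workers sorts every column of $M$. When all labels are known, Pilliat et al. (2024) showed that the minimax ranking risk is, up to logarithmic factors,

$$\rho_{\rm known}=\Big(n^{2/3}\sqrt d\,\lambda^{-5/6}\wedge n\sqrt{d/\lambda}\Big)+\frac n\lambda ,\tag{1}$$

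and they attained it in polynomial time. Their analysis uses Poisson sampling, under which a worker may give several independent answers to the same task.

### 1.1. Ranking in the Isotonic Model with Unknown Labels

Pilliat (2025) considered the case where no label is known. He recovers the labels optimally from at most one answer per worker-task pair. To rank the workers, he returns to Poisson sampling and runs the method of Pilliat et al. (2024) on the recovered tasks. For $1/\lambda\le n\le d$, this gives a risk of order

$$\frac d\lambda\vee n^{2/3}\sqrt d\,\lambda^{-5/6}.\tag{2}$$

The bound is optimal for $n\gtrsim d^{3/4}\lambda^{-1/4}$, and the remaining regime is left open. He also observes that, with single binary answers, a perfect worker cannot be told from a random one when $n=2$. This forces a risk of order $d$, which he conjectures can be improved under Gaussian noise or Poisson sampling.

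These works treat the labels as either all known or all unknown. The two-worker example raises a finer question. *Which workers need verified labels in order to be ranked, and how many labels do they need?*

### 1.2. Our Contributions

Suppose that each label is verified with probability $\gamma$. Let $\Gamma\le d$ bound the squared distance between the abilities of the two best workers. For single binary answers, $n\ge4$ and $\lambda\ge1/d$, we show that the minimax ranking risk is, up to logarithmic factors,

$$\rho_{\rm known}+\underbrace{n\left(d\wedge\sqrt{\frac{d}{\lambda(\gamma+n\lambda)}}\right)}_{\rho_{\rm crowd}}+\underbrace{\Gamma\wedge\sqrt{\frac d{\lambda\gamma}}}_{\rho_{\rm best}(\Gamma)} .\tag{3}$$

The upper bound is attained by a polynomial-time procedure, Iterative Task Selection (**ITS**). It does not know $\Gamma$, and it works under any sub-Gaussian noise.

If $n\lambda\ge1$, then $\rho_{\rm crowd}\le\rho_{\rm known}$, so the whole cost of the missing labels comes from one worker. For $\gamma=0$, the term $d/\lambda$ in (2) becomes $\Gamma\le d$, although our sampling scheme is harder. Under the Poisson scheme of (2), the term disappears.

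The case $\gamma=1$ also appears to be new. We know of no earlier polynomial-time method that attains (1) in the isotonic model from single binary answers.

### 1.3. Technical Overview

**ITS** collects comparisons between workers that are all correct with high probability, and returns any ranking compatible with them. We must show that two workers who remain uncompared have close abilities.

On tasks where a majority vote fails, we do not try to recover the label. We compare two workers through their agreement with the rest of the crowd. Each worker who is better than both contributes at least their squared distance to the signal. This argument can fail only at the top of the ranking.

On the other tasks, we compare workers by their total scores on smaller and smaller sets of tasks. Within a group of workers with similar scores, we keep the tasks whose answers covary most with the score. Isotonicity makes these covariances sums of nonnegative terms, so the discarded tasks carry little of the loss. Independence comes from splitting workers and tasks. Individual answers are never split, which is why Poisson sampling is not needed.

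## 2. Problem Formulation

### 2.1. The Isotonic Model with Verified Labels

A matrix is *isotonic* if its columns are nondecreasing. We write $M_i$ for row $i$ of $M$, and $M_{\pi^{-1}}$ for the matrix whose row $i$ is $M_{\pi^{-1}(i)}$. The abilities $M\in[0,1]^{n\times d}$ are such that $M_{\pi^{*-1}}$ is isotonic for an unknown permutation $\pi^*$. The labels are $x^*\in\{-1,1\}^d$. As in Pilliat (2025), the answers are

$$Y_{ik}=B_{ik}\,(M_{ik}x_k^*+E_{ik}).\tag{4}$$

The $B_{ik}$ are Bernoulli with parameter $\lambda$, the noise satisfies $\mathbb E e^{uE_{ik}}\le e^{u^2/2}$ for all real $u$, and all these variables are independent. We speak of *binary answers* when $M_{ik}x_k^*+E_{ik}\in\{-1,1\}$, which is the noise model of Shah et al. (2021).

We also observe the labels $(x^*_k)_{k\in\mathcal V}$, where $\mathcal V$ contains each task with probability $\gamma$, independently of everything else. The parameters $\lambda\in[1/d,1]$ and $\gamma\in[0,1]$ are known, and $n\ge2$.

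### 2.2. Error Measures

We use the ranking loss $\|M_{\hat\pi^{-1}}-M_{\pi^{*-1}}\|_F^2$. The *lead* of the best worker is

$$\Gamma(M)=\|M_{\pi^{*-1}(n)}-M_{\pi^{*-1}(n-1)}\|_2^2\in[0,d].$$

For $\Gamma\in[0,d]$, the minimax risk is

$$\mathcal R^*(n,d,\lambda,\gamma,\Gamma)=\inf_{\hat\pi}\ \sup_{x^*,\ M:\,\Gamma(M)\le\Gamma}\ \mathbb E\|M_{\hat\pi^{-1}}-M_{\pi^{*-1}}\|_F^2 .\tag{5}$$

The choice $\Gamma=d$ gives the full isotonic model.

To measure how well the rest of the crowd is ranked, let $M^\flat$ be $M$ with the row of the best worker replaced by that of the second best. This matrix enters only the loss. The answers are always generated from $M$.

## 3. Results

Throughout, $\psi=C_0\log(2nd)$ for a large numerical constant $C_0$. The letters $c,C$ and the symbols $\lesssim,\gtrsim$ refer to positive numerical constants. The procedure is defined in Section 4.

### 3.1. Ranking the Workers

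**Theorem 1 (Upper Bound)** *For all $x^*$ and $M$ as in Section 2.1, the output $\hat\pi$ of **ITS** satisfies*

$$\mathbb E\|M^\flat_{\hat\pi^{-1}}-M^\flat_{\pi^{*-1}}\|_F^2\le C\psi^6\,(\rho_{\rm known}+\rho_{\rm crowd}),\tag{6}$$

$$\mathbb E\|M_{\hat\pi^{-1}}-M_{\pi^{*-1}}\|_F^2\le C\psi^6\,\big(\rho_{\rm known}+\rho_{\rm crowd}+\rho_{\rm best}(\Gamma(M))\big).\tag{7}$$

**Theorem 2 (Lower Bound)** *Assume that the answers are binary and that $n\ge4$. For all $\gamma\in[0,1]$ and $\Gamma\in[0,d]$,*

$$\mathcal R^*(n,d,\lambda,\gamma,\Gamma)\ge c\,\big(\rho_{\rm known}+\rho_{\rm crowd}+\rho_{\rm best}(\Gamma)\big).$$

The two bounds differ by a factor $\psi^6$, which we have not optimized. We ignore logarithms in the following discussion.

Suppose first that $n\lambda\ge1$. Then

$$\rho_{\rm crowd}\le\frac{\sqrt{nd}}\lambda\le(n\lambda)^{1/6}\frac{\sqrt{nd}}\lambda\le\rho_{\rm known}.\tag{8}$$

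By (6), all workers but the best are ranked at the known-label rate, even for $\gamma=0$. In the full model with no verified label, the minimax risk is $\rho_{\rm known}+d$. Labels are therefore unnecessary as soon as $n\gtrsim d^{3/4}\lambda^{5/4}$. For much smaller $n$, the known-label rate is attainable if and only if

$$\gamma\gtrsim\lambda^{2/3}n^{-4/3}.$$

Suppose now that $n\lambda<1$. Then $\rho_{\rm known}\lesssim\rho_{\rm crowd}$, and missing labels can affect every worker. The term $\rho_{\rm crowd}$ depends on $\gamma$ through $\gamma+n\lambda$. Thus a task answered by a second worker is worth as much as a verified task, except for placing the best worker.

### 3.2. Other Ways of Checking the Workers

One might hope to save labels by verifying well-chosen tasks, such as the disputed ones. In the worst case this gains at most a logarithm.

**Proposition 3** *Assume that the answers are binary, $n\ge4$ and $n\lambda\ge1$. Suppose that an estimator first sees $Y$, and then sequentially chooses $g\ge1$ tasks to verify. Its maximum risk over $\{M:\Gamma(M)\le\Gamma\}$ is at least*

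$$c\left[\rho_{\rm known}+\Gamma\wedge\frac d{\sqrt{\lambda g\,(2+\log d)}}\right].$$

Random verification with $\gamma=g/d$ matches this bound up to logarithms. On the other hand, verified labels have substitutes that require no outside expertise.

**Theorem 4** *Assume that no label is verified. A variant of **ITS** has the following guarantees.*

1. *If each answer is followed, independently with probability $\gamma$, by a second independent answer to the same task, then (6) and (7) hold with this $\gamma$.*
2. *If the noise is standard Gaussian, the risk is at most $C\psi^6\rho_{\rm known}$.*
3. *If each worker-task pair receives a Poisson number of independent answers with mean $\lambda'$, and $\lambda:=1-e^{-\lambda'}\ge1/(n\wedge d)$, the risk is at most $C\psi^6\rho_{\rm known}$.*

The last two points prove the conjecture of Pilliat (2025, Section 3.2). In his two-worker example, the risk drops from $d$ to $\sqrt d$.

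## 4. Iterative Task Selection (ITS) for Ranking the Workers

The procedure makes declarations $i\prec j$, meaning that $i$ must be ranked below $j$. Let $\phi_b(u)=(-b)\vee(u\wedge b)$ be the clipping function, and set $\theta=\psi\sqrt{n\lambda\vee1}$.

### 4.1. Direct Comparisons

**1. Verified tasks.** Let $\nu=\lambda\gamma$ and $Z_i=\sum_{k\in\mathcal V}x_k^*Y_{ik}$. We declare $i\prec j$ if

$$Z_j-Z_i>2\psi\sqrt{\nu d\vee1}.\tag{9}$$

**2. Agreement with the crowd.** Let $S^{ij}_k=\sum_{l\ne i,j}Y_{lk}$. We declare $i\prec j$ if

$$A_{ij}:=\sum_{k=1}^d(Y_{jk}-Y_{ik})\,\phi_{5\psi\theta}(S_k^{ij})>\eta:=6\psi^3\big(\lambda\sqrt{nd}\vee1\big).\tag{10}$$

If $n\lambda<1$, no other comparison is made.

### 4.2. Subsampling

Assume that $n\lambda\ge1$, and set

$$H=(n\lambda)^{1/3}\wedge\sqrt{\lambda d},\qquad \epsilon=\frac1H\sqrt{\frac d\lambda},\qquad T=\lfloor\log_4H\rfloor,$$

$$d_t=16^{-t}d,\qquad\sigma_t=6\psi\sqrt{d_t/\lambda},\qquad w_t=\psi\lambda\epsilon\,\sigma_t .\tag{11}$$

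We will use the following consequences, valid for $t\le T$:

$$n\epsilon\le\rho_{\rm known},\quad\lambda\epsilon\ge1,\quad\lambda d_t\ge1,\quad\sigma_T\le24\psi\epsilon,\quad w_t/\sigma_t\ge\psi\ge8(T+1).$$

Each worker independently draws a uniform element of $\{1,2,3\}\times\{0,\dots,T\}$. The first coordinate is the worker's *panel*. The second divides each panel into sets $R_0,\dots,R_T$. We build one tree from each panel. Any two workers lie outside at least one common panel.

### 4.3. Task Selection

Fix a panel. Let $\hat x_k$ be the sign of $\sum_{l\in R_0}Y_{lk}$ if this sum exceeds $\theta$ in absolute value, and $0$ otherwise. Let $K_0=\{k:\hat x_k\ne0\}$. The *score* of worker $i$ on $K\subset K_0$ is

$$s(i,K)=\frac1\lambda\sum_{k\in K}\hat x_kY_{ik}.$$

A node of depth $t$ is a chain $(K_0,W_0,\dots,W_{t-1},K_t)$. The sets of tasks $K_u$ are nested, with $|K_u|\le d_u$. Each $W_u$ is a real interval of length $w_u$, called a *window*. The root is $(K_0)$.

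At step $t=0,\dots,T-1$, draw $U_t$ uniformly in $[0,1]$. Also draw a fresh partition $(\mathcal C_a)_{a\in\mathbb Z/3}$ of the tasks, each task choosing its class independently and uniformly. Every node of depth $t$ with $K_t\neq\emptyset$ gets one child for each window

$$W_t=[(z+U_t)w_t,\,(z+1+U_t)w_t),\qquad z\in\mathbb Z,$$

that meets $[0,d_t]$. The set $K_{t+1}$ of this child consists of the tasks kept by the following steps, run for each $a\in\mathbb Z/3$.

**1. Grouping.** Select the workers whose scores are compatible with the chain:

$$P=\big\{l\in R_{t+1}:\ \mathrm{dist}\big(3s(l,K_u\cap\mathcal C_{a+1}),W_u\big)\le3\sigma_u\ \text{ for all }u\le t\big\}.\tag{12}$$

If $P$ is empty, no task of $\mathcal C_a$ is kept.

**2. Discrimination.** Let $s_l=3s(l,K_t\cap\mathcal C_{a+2})$. For $k\in K_t\cap\mathcal C_a$, compute

$$D_k=\frac1{\lambda|P|}\sum_{l,l'\in P}\phi_{3\sigma_t}(s_l-s_{l'})\,\hat x_kY_{lk}.\tag{13}$$

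**3. Selection.** Keep the $\lfloor d_{t+1}/3\rfloor$ tasks of $K_t\cap\mathcal C_a$ with the largest $D_k$, or all of them if there are fewer.

If more than $n$ nodes of depth $t+1$ have a nonempty set $K_{t+1}$, all these sets are emptied. This safeguard bounds the running time and, with high probability, is never triggered. A node has at most $d_t/w_t+2\le3H$ children. Hence a tree has at most $1+3n^2T$ nodes and is built in polynomial time.

Finally, for workers $i,j$ outside the panel, we declare $i\prec j$ if some node, of depth $t$, satisfies

$$s(j,K_t)-s(i,K_t)>2\sigma_t .\tag{14}$$

> **Algorithm 1** Iterative Task Selection (**ITS**)
>
> **Data:** $Y$, the verified labels, $\lambda$ and $\gamma$. **Result:** a permutation $\hat\pi$.
>
> 1. Make the declarations (9) and (10).
> 2. If $n\lambda\ge1$, build the three trees and make the declarations (14).
> 3. Return $\hat\pi$ such that $\hat\pi(i)<\hat\pi(j)$ whenever $i\prec j$. If the declarations contain a cycle, return any permutation.

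### 4.4. Related Algorithms in the Literature

Sorting a graph of significant comparisons is the approach of Mao et al. (2020) and Pilliat et al. (2024). Recursively restricting a group of workers to its relevant tasks appears in Liu and Moitra (2020), Pilliat et al. (2023, 2024) and Graf et al. (2024). Keeping only the confidently labeled tasks comes from Pilliat (2025).

Our two statistics also have classical ancestors. Rule (10) is a clipped, pairwise version of the first iteration of Karger et al. (2011). Statistic (13) is a clipped version of the item-rest covariance of test theory (see Junker and Sijtsma, 2000), in the spirit of the discrimination index of Kelley (1939).

The closest procedure is that of Pilliat (2025), from which **ITS** differs in three ways:

1. Tasks with an undetermined label are still used for ranking. Discarding them is the source of the term $d/\lambda$ in (2).
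2. The single statistic (13) replaces both the dimension reduction and the spectral step of Pilliat et al. (2024).
3. No worker-task pair needs to be observed twice.

## Appendix A. Proof of the Upper Bounds (Theorems 1 and 4)

In Appendices A to C, we assume without loss of generality that $\pi^*=\mathrm{id}$. We write $\mu(i,K)=\sum_{k\in K}M_{ik}$, which is nondecreasing in $i$. We also set

$$c_k=\sum_{l=1}^nM_{lk},\qquad c_k^{ij}=\sum_{l\ne i,j}M_{lk},\qquad\mathcal L=\{k:\lambda c_k\le4\psi\theta\}.$$

The tasks in $\mathcal L$ are called *light*. If $n\lambda<1$, all tasks are light.

### A.1. High probability events

Let $\xi$ be the event on which all the following inequalities hold.

**Events on the direct comparisons.** For all $i$, and for all $i<j$,

$$|Z_i-\nu\mu(i,[d])|\le\psi\sqrt{\nu d\vee1},\tag{15}$$

$$A_{ij}\ge\lambda^2\sum_{k\in\mathcal L}(M_{jk}-M_{ik})\,c_k^{ij}-\eta .\tag{16}$$

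**Events on each tree, when $n\lambda\ge1$.** For all tasks $k$, all $t\le T$ and all intervals $I$ of $[n]$,

$$\Big|\sum_{l\in R_0}(Y_{lk}-\lambda x_k^*M_{lk})\Big|\le\theta,\tag{17}$$

$$\sum_{l\in R_0}M_{lk}\ge\frac{c_k}{2\psi}\ \text{ if }c_k\ge\psi^2,\qquad|I\cap R_t|\ge\frac{|I|}{2\psi}\ \text{ if }|I|\ge\psi^2.\tag{18}$$

For every node of depth $t$ and every worker $i$ outside the panel,

$$|s(i,K_t)-\mu(i,K_t)|\le\sigma_t .\tag{19}$$

For every node of depth $t<T$, every class $\mathcal C_a$ of step $t$, all $u\le t$ and all $l\in R_{t+1}$,

$$|3\mu(l,K_u\cap\mathcal C_a)-\mu(l,K_u)|\le\frac{\sigma_u}2,\qquad3\,|s(l,K_u\cap\mathcal C_a)-\mu(l,K_u\cap\mathcal C_a)|\le\frac{\sigma_u}2 .\tag{20}$$

For the same nodes and classes, and all $i<j$ with $\mu(j,K_t)-\mu(i,K_t)\ge\psi$,

$$3\mu(j,K_t\cap\mathcal C_a)-3\mu(i,K_t\cap\mathcal C_a)\ge\tfrac12\big(\mu(j,K_t)-\mu(i,K_t)\big).\tag{21}$$

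Finally, consider any computation of (13). Set $m_l=3\mu(l,K_t\cap\mathcal C_{a+2})$ for $l\in[n]$, and $e_l=s_l-m_l$ for $l\in P$. Define

$$\bar D_k=\frac1{|P|}\sum_{l,l'\in P}\phi_{3\sigma_t}(s_l-s_{l'})M_{lk},\qquad h_{lk}=\frac1{|P|}\sum_{l'\in P}\mathbf 1\{|m_l-m_{l'}|\le2\sigma_t\}(M_{lk}-M_{l'k}).$$

We require that

$$|D_k-\bar D_k|\le\frac{3\psi\sigma_t}\lambda\sqrt{\lambda|P|\vee1},\qquad\Big|\sum_{l\in P}h_{lk}e_l\Big|\le\sigma_t\sqrt{|P|}.\tag{22}$$

**Lemma 5** *We have $\mathbb P(\xi)\ge1-(2nd)^{-10}$.*

The proof is in Appendix C. The loss is at most $nd$, so the complement of $\xi$ contributes at most $1$ to the risk.

### A.2. From undecided pairs to the loss, and conclusion of the proof

On $\xi$, inequalities (15), (16) and (19) show that $j\prec i$ is never declared when $i<j$. The declarations therefore contain no cycle. Call a pair $i<j$ *undecided* if $i\prec j$ is not declared. On $\xi$, every pair inverted by $\hat\pi$ is undecided.

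The next proposition, proved in Appendix B, controls such pairs on the tasks that are not light.

**Proposition 6** *Assume that $n\lambda\ge1$. There are random variables $b_i\ge0$ with $\mathbb E\sum_ib_i\lesssim\psi^6n\epsilon$ such that, on $\xi$, every undecided pair satisfies*

$$\sum_{k\notin\mathcal L}(M_{jk}-M_{ik})^2\le b_i+b_j .$$

Bounds of this form are enough to control the loss.

**Lemma 7** *Let $X$ be an isotonic matrix, $\pi$ a permutation, and $b_1,\dots,b_n\ge0$. Suppose that $\|X_j-X_i\|_2^2\le b_i+b_j$ whenever $i<j$ and $\pi(i)>\pi(j)$. Then $\|X_{\pi^{-1}}-X\|_F^2\le8\sum_ib_i$.*

**Proof** By isotonicity, $\{l:\|X_l-X_i\|_2^2\le2b_i\}$ is an interval $[i^-,i^+]$ containing $i$. We claim that $\pi(j)\le\pi(i)$ implies $j^-\le i^+$. This is clear if $j\le i$. If $j>i$, then $\|X_j-X_i\|_2^2\le2(b_i\vee b_j)$, so $j\le i^+$ or $j^-\le i$, and the claim follows.

Hence $f(i):=\max\{j^-:\pi(j)\le\pi(i)\}$ lies in $[i^-,i^+]$. Let $X'$ be the matrix whose row $p$ is $X_{f(\pi^{-1}(p))}$. It is isotonic, and $\|X_{\pi^{-1}}-X'\|_F^2\le2\sum_ib_i$. The rearrangement inequality, applied to each column, gives $\|X-X'\|_F\le\|X_{\pi^{-1}}-X'\|_F$. We conclude by the triangle inequality. ∎

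We now work on $\xi$ and fix an undecided pair $i<j$.

**Verified tasks.** By (9) and (15), $\nu\|M_j-M_i\|_1\le4\psi\sqrt{\nu d\vee1}$. If $\nu d<1$, we use the trivial bound $\|M_j-M_i\|_1\le d$ instead. In both cases,

$$\|M_j^\flat-M_i^\flat\|_2^2\le\|M_j-M_i\|_2^2\le4\psi\beta,\qquad\text{where }\beta=d\wedge\sqrt{d/\nu}.\tag{23}$$

**Light tasks.** We have

$$\sum_{k\in\mathcal L}(M_{jk}-M_{ik})\,c_k^{ij}\le\kappa:=12\psi^3\frac{\sqrt{nd}}\lambda .$$

If $\lambda\sqrt{nd}\ge1$, this follows from (10) and (16). Otherwise the left side is at most $nd\le\kappa$.

If $j<n$, the workers above $j$ give $c_k^{ij}\ge(n-j)(M_{jk}-M_{ik})$. If $j=n$ and $i<n-1$, then $c_k^{ij}\ge M_{n-1,k}\ge M^\flat_{jk}-M^\flat_{ik}$. If $(i,j)=(n-1,n)$, then $M^\flat_i=M^\flat_j$. In all cases,

$$\sum_{k\in\mathcal L}(M^\flat_{jk}-M^\flat_{ik})^2\le b_j':=\frac\kappa{(n-j)\vee1},\qquad\text{and}\qquad\sum_{j=1}^nb'_j\le\psi\kappa .\tag{24}$$

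**Proof of (6).** If $n\lambda\ge1$, apply Lemma 7 to $M^\flat$ with the weights $b_i+b_i'$. The risk is then $\lesssim\psi^6n\epsilon+\psi\kappa\lesssim\psi^6\rho_{\rm known}$, by (8).

If $n\lambda<1$, all tasks are light. Apply Lemma 7 once with (23) and once with (24). The loss on $M^\flat$ is at most $16\psi n\beta\wedge8\psi\kappa\lesssim\psi^4\rho_{\rm crowd}$.

**Proof of (7).** The matrices $M$ and $M^\flat$ differ only in row $n$. Therefore

$$\|M_{\hat\pi^{-1}}-M\|_F\le\|M^\flat_{\hat\pi^{-1}}-M^\flat\|_F+\sqrt{2\Gamma(M)}\;\mathbf 1\{\hat\pi(n)\ne n\}.$$

If $\hat\pi(n)\ne n$, some pair $(i,n)$ is undecided, and (23) gives $\Gamma(M)\le4\psi\beta$. The square of the last term is thus at most $8\psi\rho_{\rm best}(\Gamma(M))$. This proves Theorem 1. ∎

### A.3. Proof of Theorem 4

Only the statistic $Z_i$ changes. For the first point, let $Z_i$ be the sum, over the tasks that $i$ answered twice, of the product of the two answers, and keep $\nu=\lambda\gamma$. For the second point, let $Z_i=\sum_k\mathbf 1\{Y_{ik}\ne0\}(Y_{ik}^2-1)$ and $\nu=\lambda$.

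In both cases $\mathbb EZ_i=\nu\sum_kM_{ik}^2$. Sub-Gaussianity gives $\mathbb Ee^{E_{ik}^2/4}\le\sqrt2$, hence $\mathbb E(2+2E_{ik}^2)^q\le2\cdot8^qq!$. Inequality (29) below therefore applies with $\alpha=1$, and (15) holds around this new mean. Since $M_{jk}^2-M_{ik}^2\ge(M_{jk}-M_{ik})^2$ for $i<j$, rule (9) remains correct and (23) still holds. The rest of the proof is unchanged.

This proves the first point. It also gives (7) with $\gamma=1$ in the Gaussian case, where $\rho_{\rm crowd}\vee\rho_{\rm best}\le\rho_{\rm known}$.

For the third point, keep the first two answers of each pair. The number of answers is a sum of two independent Poisson variables of mean $\lambda'/2$. It is thus at least $2$ with probability at least $(1-e^{-\lambda'/2})^2\ge\lambda^2/4$. The first point applies with some $\gamma\ge\lambda/4$, so $\rho_{\rm best}\le2\sqrt d/\lambda$. We conclude with (8). ∎

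## Appendix B. Proof of Proposition 6

Fix a tree. For a node $v=(K_0,W_0,\dots,K_t)$, define

$$I_v=\{i\in[n]:\mathrm{dist}(\mu(i,K_u),W_u)\le2\sigma_u\ \text{ for all }u<t\},$$

and define $O_v\supset I_v$ in the same way with $4\sigma_u$. Both are intervals of $[n]$. On $\xi$, (20) shows that each group $P$ used to build a node $v$ of depth $t+1$ satisfies

$$I_v\cap R_{t+1}\subset P\subset O_v .\tag{25}$$

**Step 1: Size of the tree.** Let $J_t$ be the number of nodes of depth $t$ with $O_v\ne\emptyset$, and let $N_t$ be the sum of $|O_v|$ over these nodes. If $v$ has depth $t\ge1$, the values of $\mu(\cdot,K_{t-1})$ on $O_v$ span a range of at most

$$w_{t-1}+8\sigma_{t-1}\le2w_{t-1}=8w_t .$$

The same holds for $\mu(\cdot,K_t)$, because $K_t\subset K_{t-1}$ and $M$ is isotonic. So at most $11$ children of $v$ have a nonempty set $O$. Since $J_1\le3H$, we get for $t<T$

$$J_{t+1}\le3H\,16^t\le H^3\le n\lambda .\tag{26}$$

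By (25) and (26), the safeguard of Section 4.3 is not triggered on $\xi$.

The shift $U_t$ is independent of the nodes of depth $t$. On average over $U_t$, a fixed real number is within $4\sigma_t$ of $1+8\sigma_t/w_t\le1+1/(T+1)$ windows. As $N_0=n$, we obtain $\mathbb EN_t\le en$ for all $t\le T$.

**Step 2: Discarded tasks discriminate little.** We work on $\xi$. Fix a node $v$ of depth $t+1$, and set

$$\tau_v=\psi^3\epsilon\,|O_v|+\frac{\psi\sigma_t}\lambda\sqrt{\lambda|O_v|+1}.$$

Fix a class $a$ whose group $P$ is nonempty. We show that every discarded task $k\in(K_t\setminus K_{t+1})\cap\mathcal C_a$ satisfies

$$V_k:=\frac1{|P|}\sum_{\substack{l,l'\in P\\l'<l}}\big((m_l-m_{l'})\wedge\sigma_t\big)(M_{lk}-M_{l'k})\lesssim\tau_v .\tag{27}$$

Since $\phi_{3\sigma_t}$ is odd,

$$\bar D_k=\frac1{|P|}\sum_{l'<l}\phi_{3\sigma_t}(s_l-s_{l'})(M_{lk}-M_{l'k}).$$

By (20), $|e_l|\le\sigma_t/2$. Take $l'<l$. If $m_l-m_{l'}\le2\sigma_t$, no clipping occurs, and $\phi_{3\sigma_t}(s_l-s_{l'})=m_l-m_{l'}+e_l-e_{l'}$. Otherwise $\phi_{3\sigma_t}(s_l-s_{l'})\ge\sigma_t$. Using $M_{lk}\ge M_{l'k}$ and (22), we obtain

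$$\bar D_k\ge V_k+\sum_{l\in P}h_{lk}e_l\ge V_k-\tau_v .$$

For the upper bound, recall that $\mu(\cdot,K_t)$ has range at most $2w_t$ on $P\subset O_v$. Hence

$$\sum_{k'\in K_t\cap\mathcal C_a}|\bar D_{k'}|\le3|P|\sigma_tw_t .$$

As $k$ is discarded, at least $d_{t+1}/3$ tasks $k'$, including $k$, satisfy $D_{k'}\ge D_k$. Averaging over them and using (22) twice gives

$$\bar D_k\le\frac{9|P|\sigma_tw_t}{d_{t+1}}+6\tau_v .$$

By (11), $\sigma_tw_t/d_{t+1}=576\psi^3\epsilon$. This proves (27).

**Step 3: Discarded tasks carry little loss.** For $i\in I_v$, let $r_v^-(i)$ and $r_v^+(i)$ be the numbers of $l\in I_v$ with $l\le i$ and $l\ge i$, respectively. Let $i<j$ belong to $I_v$, with $\mu(j,K_t)-\mu(i,K_t)\le4\sigma_t$. We claim that

$$\sum_{k\in K_t\setminus K_{t+1}}(M_{jk}-M_{ik})^2\le C\psi\tau_v\left(\frac1{r_v^-(i)}+\frac1{r_v^+(j)}\right).\tag{28}$$

The left side is at most $4\sigma_t\le4\tau_v/\psi$, so we may assume that $r_v^-(i)\wedge r_v^+(j)\ge\psi^2$. Fix a class $a$. By (18) and (25), its group $P$ contains at least $r_v^-(i)/(2\psi)$ workers $l\le i$, and at least $r_v^+(j)/(2\psi)$ workers $l\ge j$.

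Let $l_0\in P$ be a median of $P$, and let $j'$ be the point of $[i,j]$ closest to $l_0$. Put

$$\Delta_k=M_{j'k}-M_{ik},\qquad\omega=\sum_{k\in K_t}\Delta_k\le4\sigma_t .$$

If $\omega<\psi$, then $\sum_{k\in K_t}\Delta_k^2\le\psi\le\tau_v/r_v^-(i)$, because $\epsilon\ge1$ and $|O_v|\ge r_v^-(i)$.

If $\omega\ge\psi$, then $i<j'\le l_0$, and (21) gives $(m_{j'}-m_i)\wedge\sigma_t\ge\omega/4$. All terms of $V_k$ are nonnegative. Keeping only those with $l'\le i$ and $l\ge l_0$, we get

$$V_k\ge\frac1{|P|}\cdot\frac{r_v^-(i)}{2\psi}\cdot\frac{|P|}2\cdot\frac\omega4\,\Delta_k .$$

By (27), every discarded task of $\mathcal C_a$ therefore satisfies $\omega\Delta_k\lesssim\psi\tau_v/r_v^-(i)$. Over these tasks,

$$\sum_k\Delta_k^2\le\omega\max_k\Delta_k\lesssim\frac{\psi\tau_v}{r_v^-(i)} .$$

The symmetric argument, with $l'\le l_0$ and $l\ge j$, bounds the sum of $(M_{jk}-M_{j'k})^2$ over the same tasks by $C\psi\tau_v/r_v^+(j)$. Combining the two parts and the three classes proves (28).

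**Step 4: Following an undecided pair down a tree.** Let $i<j$ be undecided, and take a panel that contains neither worker. If $k\notin K_0$, then (17) gives $\lambda\sum_{l\in R_0}M_{lk}\le2\theta$. By (18), either $c_k<\psi^2$ or $\lambda c_k\le4\psi\theta$, and in both cases $k$ is light. It is thus enough to bound the squared distance on $K_0$.

By (14) and (19), $\mu(j,K_t)-\mu(i,K_t)\le4\sigma_t$ at every node. Start from the root, and repeatedly move to the child whose window contains the midpoint of $\mu(i,K_t)$ and $\mu(j,K_t)$. Both workers belong to $I_v$ for every node $v$ on this path, so (28) applies at each move.

The path ends at an empty set of tasks or at depth $T$. The tasks that remain contribute at most $4\sigma_T\le96\psi\epsilon$. The required inequality therefore holds with

$$b_i=48\psi\epsilon+C\psi\sum_{v:\,i\in I_v}\tau_v\left(\frac1{r_v^-(i)}+\frac1{r_v^+(i)}\right),$$

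where $v$ runs over the non-root nodes of the three trees.

**Conclusion of the Proof.** Summing the harmonic series within each $I_v$ gives

$$\sum_ib_i\lesssim\psi n\epsilon+\psi^2\sum_{v:\,O_v\ne\emptyset}\tau_v .$$

By the Cauchy-Schwarz inequality and (26), the nodes of depth $t+1$ in one tree contribute to the last sum at most

$$\psi^3\epsilon N_{t+1}+\frac{\psi\sigma_t}\lambda\sqrt{3H\,16^t\,(\lambda N_{t+1}+n\lambda)} .$$

Recall that $4^t\sigma_t=6\psi\epsilon H$, $\mathbb EN_{t+1}\le en$ and $H^3\le n\lambda$. By Jensen's inequality, the expectation of this contribution is

$$\lesssim\psi^3n\epsilon+\psi^2\epsilon\sqrt{H^3n/\lambda}\lesssim\psi^3n\epsilon .$$

There are $3T\le\psi$ such contributions, so $\mathbb E\sum_ib_i\lesssim\psi^6n\epsilon$. ∎

## Appendix C. Proof of Lemma 5

Let $\delta=(2nd)^{-20}$. For $C_0$ large enough, each of the following standard bounds holds with probability at least $1-\delta$.

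*Bernstein's inequality* (Massart, 2007, Proposition 2.9). Let $X_1,\dots,X_N$ be independent, with $\mathbb E|X_r|^q\le p\,(20\alpha)^qq!$ for all integers $q\ge2$. Then

$$\Big|\sum_r(X_r-\mathbb EX_r)\Big|\le\psi\alpha\sqrt{pN\vee1}.\tag{29}$$

*Chernoff's inequality.* Let $u_r\in[0,1]$, and let $S$ contain each index independently with probability $p$. If $p\sum_ru_r\ge\psi/3$, then

$$\sum_{r\in S}u_r\ge\frac p2\sum_ru_r .\tag{30}$$

Since $\mathbb Ee^{1+|E_{ik}|}\le9$, we have $\mathbb E|Y_{ik}|^q\le\lambda3^qq!$ for $q\ge2$. So (29) applies, with $p=\lambda$, to any linear combination of answers whose coefficients are fixed and bounded by $\alpha$.

**Control of (15).** Apply (29) with $p=\nu$ and $\alpha=1$.

**Control of (16).** By (29), the event $F_k=\{|x_k^*S_k^{ij}-\lambda c_k^{ij}|>\theta\}$ has probability at most $\delta$. Since $\mathbb E(S_k^{ij})^2\le2n^2$, the Cauchy-Schwarz inequality gives $\mathbb E[|S_k^{ij}|\mathbf 1_{F_k}]\le1/d$.

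If $k$ is light, $S_k^{ij}$ is not clipped outside $F_k$. If $k$ is not light, then $\lambda c_k^{ij}\ge\theta$, so $x_k^*S_k^{ij}\ge0$ outside $F_k$. Hence

$$\mathbb E\,\phi_{5\psi\theta}(x_k^*S_k^{ij})\ge\lambda c_k^{ij}\,\mathbf 1\{k\in\mathcal L\}-1/d .$$

As $S_k^{ij}$ is independent of rows $i$ and $j$, we deduce that

$$\mathbb EA_{ij}\ge\lambda^2\sum_{k\in\mathcal L}(M_{jk}-M_{ik})c_k^{ij}-1 .$$

The $d$ terms of $A_{ij}$ are independent, and $\mathbb P(S_k^{ij}\ne0)\le n\lambda\wedge1$. Apply (29) with $p=\lambda(n\lambda\wedge1)$ and $\alpha=5\psi\theta$. Since $\lambda d\ge1$, the deviation is at most $5\psi^3(\lambda\sqrt{nd}\vee1)\le\eta-1$.

**Control of (17) to (19).** Inequalities (18) follow from (30), with $p=1/(3T+3)\ge1/\psi$. From now on, we condition on the split of the workers. Inequality (17) follows from (29).

We then condition on answers of $R_0$ that satisfy (17) for all $k$. This gives $\hat x_k=x_k^*$ on $K_0$, so the scores of all other workers are unbiased. The answers outside the panel are independent of the tree. Thus (29), with $\alpha=1/\lambda$, gives (19).

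**Control of (20) and (21).** Condition on all the randomness used to build the nodes of depth at most $t$, and on $U_t$. The classes of step $t$ and the answers of $R_{t+1}$ are independent of these.

Over the draw of the classes, the first part of (20) is (29) with $p=1$ and $\alpha=3$, and (21) is (30) with $p=1/3$. Given the classes, the second part of (20) is (29) with $p=\lambda$ and $\alpha=3/\lambda$.

**Control of (22).** Condition further on the classes and on the answers of $R_{t+1}$ to $\mathcal C_{a+1}$. This fixes $P$ and the coefficients $h_{lk}\in[-1,1]$. The sum $\sum_lh_{lk}e_l$ is a centered combination of at most $|P|d_t$ answers to $\mathcal C_{a+2}$, with coefficients bounded by $3/\lambda$. So (29) gives the second part of (22).

Now condition also on the answers to $\mathcal C_{a+2}$. Then $D_k-\bar D_k$ is a centered combination of $|P|$ answers to the task $k\in\mathcal C_a$, with coefficients bounded by $3\sigma_t/\lambda$. So (29) gives the first part.

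Each tree has at most $4n^3$ nodes, and each node is involved in at most $12n^2d$ inequalities. There are fewer than $(2nd)^{10}$ inequalities in total, and a union bound concludes the proof. ∎

## Appendix D. Proof of the Lower Bounds (Theorem 2 and Proposition 3)

It suffices to bound the risk from below by each term separately. In all the priors, the labels are independent fair signs. We use random sets $Q$ that contain each task independently with probability $p$. If $p=1$ or $pd\ge32$, Chebyshev's inequality gives

$$\mathbb P\big(pd/2\le|Q|\le3pd/2\big)\ge7/8 .\tag{31}$$

### D.1. The terms $\rho_{\rm known}$ and $\rho_{\rm crowd}$

For known labels and Poisson sampling, the lower bound $\rho_{\rm known}$ is due to Pilliat et al. (2024). We use a block prior of the same kind, with an argument that covers binary answers and missing labels.

**The prior.** Fix an integer $1\le G\le n^{1/3}$ and a number $h\le1/(4G)$. Form $G$ groups, each made of $m=\lfloor n/(2G)\rfloor\ge2$ pairs of workers, so that $mG\ge n/4$. The remaining workers have ability $0$.

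Draw independent sets $Q_1,\dots,Q_G$ as above. In each pair, a fair coin makes one worker *low* and the other *high*. In group $r$, low workers have constant ability $a_r=2(r-1)h\le1/2$. High workers have ability $a_r+h\mathbf 1\{k\in Q_r\}$ on task $k$. The matrix is isotonic up to a permutation, and $\Gamma(M)=0$ because $m\ge2$.

The sorted matrix consists of blocks of equal rows, with the remaining workers in the lowest block. If $\hat\pi$ inverts a pair of group $r$, one of its two workers occupies a position of another block. This costs at least $h^2|Q_r|$.

**Testing one pair.** Fix a pair in group $r$. Let $\mathcal F$ contain the coins of the other pairs, the answers of the other workers, and the revealed labels. We reveal all labels, except in Case 3 below. There $G=1$ and $a_1=0$, and we reveal only the verified ones. Set

$$\zeta_k=\mathbb E\big[x_k^*\mathbf 1\{k\in Q_r\}\mid\mathcal F\big].$$

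Given $\mathcal F$ and the coin of the pair, all answers of the pair are independent. The low worker's answers have a known law. When the high worker answers task $k$, the mean is shifted by $h\zeta_k$.

Compare this with the reference law under which both workers answer like a low worker. The $\chi^2$ divergence on task $k$ is $\lambda h^2\zeta_k^2/(1-a_r^2)$. The Kullback-Leibler divergence is therefore at most $\frac43\lambda h^2\sum_k\zeta_k^2$. Suppose that

$$\lambda h^2\sum_k\mathbb E\zeta_k^2\le1/16 .\tag{32}$$

By Pinsker's inequality and the triangle inequality, the laws under the two values of the coin are at expected total variation distance at most $1/2$. So any estimator inverts the pair with probability at least $1/4$. Whenever (31) holds, summing over the pairs yields

$$\mathcal R^*\ge mG\cdot h^2\cdot\frac{pd}2\cdot\frac18\gtrsim nh^2pd .\tag{33}$$

**Bounds on $\zeta_k$.** Assume that $p\le1/2$ and $m\lambda h^2\le1/4$. Let $\mathbb P_0$ be the law of the answers to task $k$ of the other high workers of the group, when $k\notin Q_r$.

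If $x_k^*$ is revealed, let $L$ be the likelihood ratio of $k\in Q_r$ against $\mathbb P_0$. Then $|\zeta_k|=pL/(1-p+pL)$, and

$$\mathbb E\zeta_k^2=\mathbb E_0\frac{p^2L^2}{1-p+pL}\le2p^2\Big(1+\tfrac43\lambda h^2\Big)^m\le4p^2 .\tag{34}$$

If $x_k^*$ is not revealed and $a_r=0$, let $L_\pm=\prod_l(1\pm hY_{lk})$, the product being over the same workers. Then

$$\zeta_k=\frac{p(L_+-L_-)/2}{1-p+p(L_++L_-)/2},$$

and the same computation gives

$$\mathbb E\zeta_k^2\le\frac{p^2}2\,\mathbb E_0(L_+-L_-)^2=p^2\big[(1+\lambda h^2)^{m-1}-(1-\lambda h^2)^{m-1}\big]\le p^2n\lambda .\tag{35}$$

**Case 1: the term $n/\lambda$.** Take $G=1$, $p=1$ and $h=1/(4\sqrt{\lambda d})$. Since $|\zeta_k|\le1$, (32) holds, and (33) gives $\mathcal R^*\gtrsim n/\lambda$.

The rate (3) is at most $4nd$, so this proves Theorem 2 when $d<2^{13}$. We assume $d\ge2^{13}$ in the next two cases, which ensures that $pd\ge32$.

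**Case 2: $n\lambda\ge1$.** Take $G=\lfloor(n\lambda)^{1/3}\rfloor$. If $G>\sqrt{\lambda d}$, then $\rho_{\rm known}\le2n/\lambda$, and Case 1 applies.

Otherwise, take $h=1/(4G)$ and $p=G/(2\sqrt{\lambda d})\le1/2$. We have $m\lambda h^2\le n\lambda/(32G^3)\le1/4$, so (34) implies (32). Hence

$$\mathcal R^*\gtrsim\frac nG\sqrt{\frac d\lambda}\ge n^{2/3}\sqrt d\,\lambda^{-5/6}.$$

With Case 1 and (8), we get $\mathcal R^*\gtrsim\rho_{\rm known}\ge\rho_{\rm crowd}$.

**Case 3: $n\lambda<1$.** Take $G=1$, $h=1/4$ and

$$p=\frac12\left(1\wedge\frac1{\sqrt{\lambda d(\gamma+n\lambda)}}\right).$$

By (34) and (35), $\mathbb E\zeta_k^2\le4p^2(\gamma+n\lambda)$, so (32) holds. Then (33) gives $\mathcal R^*\gtrsim\rho_{\rm crowd}\gtrsim\rho_{\rm known}$.

Cases 1 and 2 reveal all the labels. They therefore also prove the term $\rho_{\rm known}$ in Proposition 3.

### D.2. The term $\rho_{\rm best}$

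Choose a worker $i_0$ uniformly at random. Give this worker ability $\mathbf 1\{k\in Q\}$ on task $k$, with $p\le1/2$, and give all other workers ability $0$. Then $\Gamma(M)=|Q|$, and the loss is $2|Q|$ unless $\hat\pi(i_0)=n$.

After integrating over $Q$ and the labels, $Y$ has the same law as for $M=0$, whatever $i_0$ is. Given $Y$ and $i_0$, the labels are independent signs with means $pY_{i_0k}$.

Let $\mathbb P_i$ be the law of everything the estimator observes when $i_0=i$. Let $\mathbb P_0$ now denote the same law when $M=0$. Let $\mathcal N_i$ be the number of verified tasks answered by $i$. For both random and sequential verification, the chain rule gives

$$\mathrm{KL}(\mathbb P_0,\mathbb P_i)=-\tfrac12\log(1-p^2)\,\mathbb E_0\mathcal N_i\le p^2\,\mathbb E_0\mathcal N_i .$$

Let $\bar{\mathcal N}$ be an upper bound on $\frac1n\sum_i\mathbb E_0\mathcal N_i$. For random verification, take $\bar{\mathcal N}=\lambda\gamma d$. For $g$ sequential choices with $n\lambda\ge1$, we can take $\bar{\mathcal N}=\lambda g(2+\log d)$, because

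$$\mathbb E\max_k\sum_iB_{ik}\le\log\big(d\,\mathbb Ee^{\sum_iB_{i1}}\big)\le\log d+2n\lambda .$$

Set $p=\frac\Gamma{2d}\wedge(2\bar{\mathcal N})^{-1/2}$. By Pinsker's and Jensen's inequalities,

$$\mathbb P(\hat\pi(i_0)=n)\le\frac1n+\sqrt{\frac{p^2\bar{\mathcal N}}2}\le\frac34 .$$

If $pd\ge32$, then by (31), with probability at least $1/8$ we have both $\hat\pi(i_0)\ne n$ and $pd/2\le|Q|\le\Gamma$. The maximum risk over $\{M:\Gamma(M)\le\Gamma\}$ is therefore at least $pd/8$. If $pd<32$, Case 1 already gives a risk $\gtrsim pd$. Finally,

$$pd\gtrsim\Gamma\wedge\frac d{\sqrt{\bar{\mathcal N}}} .$$

The two values of $\bar{\mathcal N}$ give the remaining terms of Theorem 2 and Proposition 3. ∎
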